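# Universal Asynchronous Computation with Two Neurons per Site

Claude

*Autonomous unpublished manuscript*

**Abstract.** A computer without a global clock has to spend part of its state on keeping events in order. We ask how small that part can be in a noiseless chain with nearest-neighbour interactions. The inertial architecture of Gökmen et al. reaches universality with twelve states per site: a position neuron, a momentum neuron and a three-state clock. The smallest earlier asynchronous automaton known to us on this chain has six. Here we give an explicit rule with two binary neurons per site, hence four states. Under every schedule that keeps updating each neuron, it simulates any reversible one-dimensional cellular automaton, and so any Turing machine. A five-state variant simulates all one-dimensional cellular automata. Both simulations use a block encoding, drift at constant speed, and cost constant (though very large) factors in space and time. Both rules make neighbouring sites take turns through a handshake on each bond. We prove that four states are optimal among such rules: with three, every cycle on a ring of $N$ sites has period at most $6N$.

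---

Consider a row of sites, each of which overwrites its state whenever it happens to wake up. A site that moves too early destroys a value that its neighbour has yet to read. The classical remedy equips each site with a copy of its previous value and a counter modulo three [1].

Gökmen et al. [2] recently showed that a second species of neurons, acting as momentum, keeps an associative memory in order without such bookkeeping. Local computation turned out to be harder. The 18 commutative elementary rules, which they identify as insensitive to the schedule, are all simple. To run the universal rule 110 [3], they attach a three-state clock to each position–momentum pair. This gives twelve states per site, held in five neurons, and a codebook of 1728 neighbourhoods.

Smaller constructions are known. Lee et al. [4] reduce the cost of simulating $q$ states from $3q^2$ to $q^2+2q$, which is eight for rule 110. Baburin et al. [5] introduce flip automata networks and obtain a universal nearest-neighbour chain with six states. This is the best previous result that we know of, and it still needs three binary neurons per site.

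Here we show that the two neurons already present in the inertial hardware are enough, once their update rule is changed. The rule is also fixed once and for all. The automaton to be simulated is written into the initial state, as a stream of instructions that travels through the data.

**Cellular automata as software.** Sites $i\in\mathbb Z$ take states in a finite set $S$, and an updated site reads itself and its two neighbours. A *schedule* is a sequence of sets of sites, the members of each set being updated together, in which every site appears infinitely often. When a site consists of two neurons, the schedule addresses them separately. A *sweep* is a stretch of time in which each is updated at least once. Rings correspond to periodic states and schedules.

As in Refs. [2, 5, 6], we read the output in logical time. The *snapshot* $\Lambda_n$ lists the state of each site after its own $n$-th change.

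Let $F$ be a one-dimensional cellular automaton of any radius on an alphabet $\mathcal A$, and let $(\sigma w)_i=w_{i+1}$. A rule *simulates* $F$ if there are integers $m,k\ge1$ and $d$, and an injective code $E:\mathcal A\to S^m$ applied letter by letter, with the following property. For every $w\in\mathcal A^{\mathbb Z}$ and every schedule started from $E(w)$, each site changes infinitely often and

$$\Lambda_{kt}=E\big(\sigma^{dt}F^t w\big)\qquad\text{for all }t\ge0. \tag{1}$$

Blocks, slowdown and drift are the freedoms usually allowed in intrinsic universality. For comparison, the intrinsically universal automaton of Ollinger and Richard [7], which relies on a global clock, has four states.

**Two neurons take turns.** Site $i$ holds two bits $x_i,p_i\in\{0,1\}$. Define its *phase* $\varphi_i=x_i\oplus p_i$, and put

$$g_i=\mathbf 1[\varphi_{i-1}\ne\varphi_i=\varphi_{i+1}],\qquad
\Delta_i=\begin{cases}x_{i-1}\oplus x_{i+1}&\text{if }\varphi_i=0,\\ x_{i-1}(1-x_{i+1})&\text{if }\varphi_i=1.\end{cases}$$

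When updated, the neurons obey

$$x_i\leftarrow x_i\oplus g_i\Delta_i,\qquad p_i\leftarrow p_i\oplus g_i(1-\Delta_i). \tag{2}$$

We call a site *ready* if $g_i=1$. At a ready site exactly one neuron is unstable, and flipping it changes the phase. This way of carrying a value and a phase on two wires is the level-encoded dual-rail code of self-timed circuits [8].

Equation (2) can be stored in a local dense memory as in Ref. [2], with 64 keys. Its second neuron is not a passive delay, so our result is compatible with the observation made there that delay alone does not suffice.

**Theorem 1.** *Rule (2) simulates every reversible one-dimensional cellular automaton $F$. Each site completes $t$ steps of $F$ within $Ct$ sweeps. Under independent rate-one Poisson clocks, a given site does so by time $Ct$ with probability at least $1-e^{-t}$. The constant $C$ depends only on $F$.*

Every Turing machine can be simulated by a reversible one [9], and every reversible Turing machine by a reversible one-dimensional cellular automaton on finite configurations [10]. Rule (2) is therefore Turing universal, from initial states that are periodic outside a finite input.

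**Domain walls as a programmable medium.** The boundaries between phases move to the right as waves that cannot overtake each other. Each wave rewrites the sequence of $x$ values as it passes, and two kinds of wave alternate.

A wave of the first kind carries one bit. It translates the data and, if the bit is set, exchanges zeros with ones. A wave of the second kind moves every domain wall of type $1|0$ one step to the left, cyclically between its two neighbouring walls:

$$1110\;\to\;1100\;\to\;1000\;\to\;1110 .$$

The carried bits thus decide whether the even or the odd walls rotate. Programming a uniform medium by global instructions is an idea of Lloyd [11], and the rotation resembles the whirling maps of Ref. [12].

The period of a wall is set by the distance between its neighbours. We arrange for the possible periods to be pairwise coprime. By the Chinese remainder theorem, a suitable number of rotations then displaces each wall by *any prescribed function* of that distance. Even and odd walls kick each other in turn, like positions and momenta in a leapfrog integrator with a programmable force. Eleven kicks perform one step of an arbitrary reversible lattice gas with one moving and one resting track.

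**A fifth state buys erasure.** Each move of rule (2) can be undone. To run irreversible automata we add one state.

A *two-phase rule* has a state set $S_0\sqcup S_1$, and the phase of a site records which part it is in. A ready site of phase $\varphi$ with neighbourhood $(l,c,r)$ moves to $f_\varphi(l,c,r)\in S_{1-\varphi}$. Other sites stay as they are. Rule (2) is of this form, with two copies of $\{0,1\}$ and

$$f_0=l\oplus c\oplus r,\qquad f_1=c\oplus l(1-r).$$

Now take $S_0=\{0,1\}$, a disjoint set $S_1=\mathbb Z_3$, and $f_0=l-c+r \bmod 3$. Define $f_1$ by the table

| $f_1(l,c,r)$ | $r=0$ | $r=1$ | $r=2$ |
|---|---|---|---|
| $c=0$ | $l$ | 0 | 1 |
| $c=1$ | $1-l$ | 1 | 1 |
| $c=2$ | 0 | 0 | 0 |

**Theorem 2.** *This five-state rule simulates every one-dimensional cellular automaton, with the time bounds of Theorem 1.*

If only rule 110 is wanted, a simpler five-state rule will do. Take $f_0=r-c \bmod 3$, and let $f_1=0$ exactly when $r=0$ and $c\neq1$. Two waves then send the triples $000$, $111$ and $100$ to $0$ and all others to $1$. This is rule 110 up to a shift, run from a slanted slice of its space-time diagram.

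**Three states are too few for a handshake.** Call a rule a *handshake rule* if it has the following form.

1. The states at the two ends of each bond determine an arrow on that bond.
2. A site can change only when both of its arrows point at it.
3. Every change reverses both arrows.

This is the one-dimensional flip automaton described in the Supplementary Information of Ref. [2], with the arrows stored in the sites. Every two-phase rule is a handshake rule: an arrow points right exactly when the two phases differ.

**Theorem 3.** *Run a handshake rule with at most three states on a ring of $N$ sites. If every site changes infinitely often, the snapshots $\Lambda_n$ are eventually periodic with period at most $6N$. Consequently, no such rule simulates every reversible cellular automaton.*

Four is therefore the exact minimum for handshake rules. With a single neuron per site, any rule whose sites keep changing satisfies $\Lambda_{n+2}=\Lambda_n$, and it fails for the same reason. So two neurons per site is the exact minimum among all rules, for simulation in the sense of Eq. (1).

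**Outlook.** Universal asynchronous computation needs neither a three-state clock nor a stored copy of the previous value. The price is paid elsewhere. The construction of Ref. [2] uses one site per cell and stays in place, whereas our blocks are enormous and drift. Neither construction corrects errors.

We leave two cases open. We do not exclude universal three-state rules outside the handshake class, and we do not know whether four states can simulate all irreversible automata.

## Methods

**From schedules to a staircase.** For a two-phase rule, give each site an integer *level* $v_i\equiv\varphi_i\pmod 2$, with $v_{i-1}-v_i\in\{0,1\}$. We call such a sequence a *staircase*. Each move raises one level by one. The state $X(i,v)\in S_{v\bmod2}$ of site $i$ at level $v$ should then satisfy

$$X(i,v+1)=f_{v\bmod 2}\big(X(i-1,v+1),\,X(i,v),\,X(i+1,v)\big). \tag{3}$$

**Lemma 1.** *Let a staircase satisfy $v_{i+m}=v_i-\rho m$ with $0<\rho<1$, and let $X$ satisfy (3) whenever $v\ge v_i$. Start each site $i$ in state $X(i,v_i)$. Under every schedule, site $i$ changes infinitely often, and its state after $n$ changes is $X(i,v_i+n)$.*

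*Put $\ell=\lceil (n+m)/\min(\rho,1-\rho)\rceil$. These $n$ changes take at most $\ell$ sweeps. Under Poisson clocks they take time at most $4\ell$, except with probability at most $(4/e^2)^\ell$.*

*Proof.* A site at level $v$ is ready exactly when its left neighbour is at level $v+1$ and its right neighbour at level $v$. Adjacent sites are never ready together. A ready site therefore stays ready, with frozen neighbours, until it moves. Each move preserves the staircase property and, by (3), agreement with $X$.

The move of site $i$ to level $v$ is available as soon as site $i-1$ has reached level $v$ and site $i+1$ has reached level $v-1$. Passing to one of these two prerequisites lowers $v+\rho i$ by $\rho$ or by $1-\rho$. On the initial staircase, $v_i+\rho i$ varies by at most $m$. Hence every chain of prerequisites of the move to level $v_i+n$ contains at most $\ell$ moves. This proves progress and the bound on sweeps.

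Under Poisson clocks, the waits from readiness to moving are independent unit exponentials, as in the last-passage description of the exclusion process [13]. There are at most $2^\ell$ maximal chains. The total wait $T$ along one of them has $\mathbb E\,e^{T/2}\le2^\ell$, so it exceeds $4\ell$ with probability at most $2^\ell e^{-2\ell}$. ∎

The schedule plays no further role. It remains to construct suitable solutions of (3).

**Instructions.** A *row* is a bi-infinite binary sequence whose runs are all finite. Let $y_j$ be the position of the first entry of run $j$. We call this *wall* $j$, and say that it is *falling* if the run consists of zeros and *rising* otherwise. With its neighbours fixed, wall $j$ can occupy the positions $y_{j-1}+1,\dots,y_{j+1}-1$. To *rotate* it is to lower its position by one, cyclically in this range. To *reset* it is to move it to $y_{j+1}-1$.

Suppose that an even level $v$ holds a row. For every constant $\varepsilon$,

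$$X(i,v+1)=X(i+1,v)+\varepsilon$$

solves (3), with addition modulo 2 for rule (2) and modulo 3 for the five-state rule. We remove the translation by measuring all positions in the co-moving coordinate $i+\lceil v/2\rceil$. A passage from level $v$ to level $v+2$ with a chosen $\varepsilon$ is an *instruction*.

*Four states.* Split level $v+1$ into blocks $1^a0^b$ with $a,b\ge1$. The map $f_1$ flips an entry exactly when its new left neighbour is 1 and its old right neighbour is 0. The last zero of each block does not flip, so the first one of the next block does not flip either. If $a\ge2$, only the last one flips. If $a=1$, every zero but the last flips. Thus

$$1^a0^b\mapsto1^{a-1}0^{b+1}\quad(a\ge2),\qquad 1\,0^b\mapsto1^b\,0,$$

and every falling wall rotates. Choosing $\varepsilon=1$ exchanges falling and rising walls beforehand. One instruction can therefore rotate all even walls or all odd walls, as we choose.

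*Five states.* There are three instructions.

- For $\varepsilon=0$, the table restricts to $c\oplus l(1-r)$, so the falling walls rotate.
- For $\varepsilon=1$, the bits $0,1$ become $1,2$ and then $1,0$. The walls stay in place and exchange types.
- For $\varepsilon=2$, the bits $0,1$ become $2,0$, and the table gives $0^a1^b\mapsto0^{a+b-1}1$. The rising walls are reset.

We can therefore rotate or reset all walls of either parity. For both rules, the required values of $\varepsilon$ depend only on the list of operations and on which parity is falling at the start.

**Kicks.** Fix $q\ge2$ and put

$$Q=q^2,\qquad \Omega=(9Q)!,\qquad U=4(3Q\Omega+1).$$

Consider rows with $y_j=j+\Omega Y_j$, where the $Y_j$ are nondecreasing integers. The *span* of wall $j$ is $h_j=Y_{j+1}-Y_{j-1}$.

**Lemma 2.** *Let $\delta$ be an integer-valued function on the integers $3Q<h<9Q$. There is an $n\ge1$ such that $n$ rotations send $Y_j$ to $Y_j+\delta(h_j)$, for every wall whose span is in this range and whose target lies in $[Y_{j-1},Y_{j+1}]$. We can take $n$ arbitrarily large and in any residue class modulo $U$.*

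*Proof.* A wall of span $h$ has $\Omega h+1$ possible positions. It suffices to have $n\equiv-\Omega\,\delta(h)\pmod{\Omega h+1}$ for every $h$ in the range.

As in Gödel's coding of sequences, the odd numbers $\Omega h+1$ with $3Q\le h<9Q$ are pairwise coprime. Indeed, a prime dividing two of them divides $\Omega(h-h')$, hence $\Omega$, which is impossible. In particular $U$ is coprime to those with $h>3Q$. The Chinese remainder theorem completes the proof. ∎

We call this operation a *kick*. Group the walls into *cells* of four, and write

$$Y_{4c+\nu}=12Qc+2Q\nu+z_{4c+\nu},\qquad \nu=0,1,2,3,$$

with displacements $0\le z_j<Q$. Then $h_j=H_j+z_{j+1}-z_{j-1}$, where $H_j=8Q$ for $j\equiv0,3$ and $H_j=4Q$ for $j\equiv1,2\pmod4$. Within either parity, the span therefore determines both $j\bmod4$ and $z_{j+1}-z_{j-1}$.

Hence, for any function $\gamma$ and any one residue class modulo 4, a single kick performs

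$$z_j\leftarrow z_j+\gamma(z_{j+1}-z_{j-1}) \tag{4}$$

on that class and fixes the other walls, provided the results stay in $[0,Q)$.

**One round of a lattice gas.** Let cell $c$ hold a pair $(\alpha_c,\beta_c)\in\{0,\dots,q-1\}^2$, identified with the number $e_c=\alpha_c+q\beta_c$. Encode it by $z_{4c}=e_c$, with all other displacements zero and the odd walls falling. The entries of the row at positions in $[cU,(c+1)U)$ then depend only on $e_c$, and they determine it. A cell with $e_c=0$ is *blank*.

Let $\pi$ be a map on pairs that fixes the blank, and define

$$\Gamma(e)_c=\pi(\alpha_{c-1},\beta_c).$$

**Lemma 3.** *Use either the five-state rule, or rule (2) with $\pi$ bijective. There is a fixed list of $K=\kappa U$ instructions, with $\kappa\ge6$ an integer, that takes the row encoding any $e$ to the row encoding $\Gamma(e)$.*

*If the cells strictly between $c$ and $c'$ start blank, then at all intermediate levels the entries at positions in $[(c+5)U,(c'-5)U]$ equal those obtained from the all-blank row.*

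*Proof.* Suppose that the displacements outside the class of $j$ are multiples of $q$. The two kicks

$$z_{j+1}\leftarrow z_{j+1}+\big[(z_j-z_{j+2})\bmod q\big],\qquad
z_j\leftarrow z_j-\big[(z_{j+1}-z_{j-1})\bmod q\big]$$

have the form (4), and they hand the residue of $z_j$ modulo $q$ to wall $j+1$. Apply them for $j\equiv0,1,2,3$ in turn. All displacements stay in $[0,Q)$. At the end, $z_{4c}=\alpha_{c-1}+q\beta_c$ and the others vanish.

We next apply $\pi$, writing wall indices relative to $4c$. Let $e$ be the current value of $z_0$. If $\pi$ is bijective, use three kicks.

1. Add $\pi(z_0-z_2)$ to $z_1$, so that $z_1=\pi(e)$.
2. Add $\zeta-\pi^{-1}(\zeta)$ to $z_0$, where $\zeta=z_1-z_{-1}$. Now $z_0=\pi(e)$.
3. Subtract $z_0-z_2$ from $z_1$, so that $z_1=0$.

With five states and arbitrary $\pi$, use four operations.

1. Add $z_0-z_2$ to $z_1$, so that $z_1=e$.
2. Add $\pi(\zeta)-\zeta$ to $z_0$, where $\zeta=z_1-z_{-1}$. Now $z_0=\pi(e)$.
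3. Reset the odd walls. This gives $Y_1=Y_2$ and $Y_3=Y_4$, and leaves their spans unchanged.
4. Kick the odd walls with $\delta(h)=-2Q$ for $h<5Q$ and $\delta(h)=2Q-h$ otherwise. Then $Y_1=Y_2-2Q$ and $Y_3=Y_2+2Q$, so $z_1=z_3=0$.

In both cases the last operation is a kick on the odd walls, which are therefore falling at the end. By Lemma 2, we can choose its length so that $K$ is a multiple of $U$ and at least $6U$.

There are at most twelve kicks and resets. During each, the motion of a wall depends only on that wall and its two neighbours. Walls $4(c+4),\dots,4(c'-4)$ therefore move as they do in the all-blank row. In that row, the first wall of each cell stays within distance $U$ of its initial position. These walls thus enclose the stated interval throughout. ∎

We call this list of instructions a *round*.

**Placing the program in the initial state.** The instructions must be present in the chain from the start, so different parts of the chain begin at different levels. We store the instructions in long blank stretches.

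A *partitioned automaton* acts on sequences of pairs $(\mu_b,\beta_b)$ by

$$\Phi(\mu,\beta)_b=R(\mu_{b-1},\beta_b),$$

where $R$ maps pairs to pairs.

**Lemma 4.** *The five-state rule simulates every partitioned automaton. Rule (2) simulates those with $R$ bijective. The time bounds of Theorem 1 hold in both cases.*

*Proof.* Identify the two component alphabets with subsets of $\{1,\dots,q-1\}$. Let $\pi$ equal $R$ on their product and the identity elsewhere. Under $\Gamma$, a nonzero $\alpha$ is a *messenger* that moves one cell per round, and a nonzero $\beta$ is a resting *register*. The two interact through $R$ when they meet. Take $K=\kappa U$ from Lemma 3, and set

$$D=\kappa(\kappa-2),\qquad m=DU+K=\kappa(\kappa-1)U,\qquad k=2K(\kappa-1)(\kappa-2).$$

*The gas.* Given an input $w$, we define the contents of all cells at all times $t\in\mathbb Z$. For each $b\in\mathbb Z$, create a messenger and a register in cell $bD$ at time $-b$, holding the pair $w_b$. Let them evolve by $\Gamma$ afterwards.

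Registers are $D$ cells apart and messengers $D+1$ cells apart. Messenger $b-s$ meets register $b$ at time $s(D+1)-b$. By induction on $s\ge0$, cell $bD$ holds $\Phi^s(w)_b$ at that time. At that time and at the preceding one, all cells strictly between $bD$ and $(b+1)D$ are blank.

*The array.* Put the row encoding the gas at time $t$ on level $2Kt$. Fill the next $2K-1$ levels by running a round from it. This defines $X$ everywhere. Choose the staircase

$$v_{bm+\nu}=-2Kb-\min\{2K,\ \max\{0,\nu-6U\}\},\qquad 0\le\nu<m.$$

Its slope $\rho=2K/m=2/(\kappa-1)$ lies in $(0,1)$.

Equation (3) can fail only where a pair is created, that is, for $v+1=-2Kb$ and $bm\le i\le bm+U$. At those sites $v_i=-2Kb>v$, so the equation is not required. Lemma 1 therefore applies.

*The snapshots.* Fix $s\ge0$ and a block $bm\le i<(b+1)m$. Put $b'=b+s(\kappa-1)$ and $t=s(D+1)-b'$. Since $D+1=(\kappa-1)^2$, direct substitution gives

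$$v_{bm}+ks=2Kt,\qquad bm+Kt=b'DU.$$

In the snapshot $\Lambda_{ks}$, the block therefore begins at the first entry of cell $b'D$ at time $t$. It has three parts.

1. Its first $6U$ sites lie on level $2Kt$. They show one cell holding $\Phi^s(w)_{b'}$, followed by five blank cells.
2. Its next $2K$ sites descend through the round from time $t-1$ to time $t$. Their co-moving positions lie between $(b'D+6)U$ and $(b'D+6+\kappa)U$. Since $6+\kappa\le D-6$, Lemma 3 shows that their states are those of the all-blank round.
3. Its remaining sites lie on level $2K(t-1)$. They show the blank cells from $b'D+6+\kappa$ to $(b'+1)D-1$.

The second and third parts do not depend on $w$, $b$ or $s$. So the block equals $E(\Phi^s(w)_{b'})$ for one fixed injective code $E$. This is Eq. (1) with $d=\kappa-1$, and the case $s=0$ says that the initial state is $E(w)$. The time bounds follow from Lemma 1 with $n=ks$. ∎

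**From partitioned automata to all automata.** The last step is a standard reduction, based on Bennett's method of uncomputing [9]. Identify the alphabet of $F$ with a cyclic group. Let each register hold several tracks over this group, together with a cyclic step counter that has the same value everywhere. Let each messenger hold one group element, initially the neutral one.

The map $R$ performs an operation selected by the counter and then advances the counter. One step can apply any local map to the tracks. Two consecutive exchanges of the messenger with a track shift that track to the right and restore the messenger. Up to a global translation, a left shift of one track is a right shift of all the others. If the local maps are bijective, so is $R$.

Let $G$ be any cellular automaton. We can add or subtract $G$ of a source track to a target track as follows. Add the source to several empty scratch tracks, and shift them so that each register sees a whole neighbourhood. Add or subtract the value of the local rule of $G$. Then shift the scratch tracks back and subtract the source from them. All these operations are bijective.

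If $F$ is reversible, then $F^{-1}$ is also a cellular automaton [14], and we perform

$$(w,0)\mapsto(w,Fw)\mapsto(w-F^{-1}Fw,\,Fw)=(0,Fw)\mapsto(Fw,0).$$

If $F$ is not reversible, we replace the middle step by the local map that clears the first track.

In either case there are a letterwise injection $\iota$ and integers $L\ge1$ and $d'$ with $\Phi^L\iota=\iota\,\sigma^{d'}F$. Composing $\iota$ with the code of Lemma 4 proves Theorems 1 and 2. ∎

**The three-state bound.** We now prove Theorem 3. By adding unused states, we may assume that there are exactly three.

*A periodic array.* Let $V$ arrows on the ring point right and $W=N-V$ point left. Both numbers are positive, since some site moves. Lift the ring to $\mathbb Z$. Assign levels with $v_{i-1}-v_i=1$ across right-pointing arrows and $0$ across the others. Each move raises one level by one.

Let $\theta(u,v)$ be the state of site $u-v$ at level $v$, and let $f$ be the local rule. Then

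$$\theta(u+1,v+1)=f\big(\theta(u,v+1),\,\theta(u,v),\,\theta(u+1,v)\big), \tag{5}$$

and $\theta$ has period $(W,-V)$.

Chains of prerequisites are finite, as in Lemma 1. Hence (5) determines each snapshot from the previous one by a fixed map, and the snapshots are eventually periodic. Extend their periodic part to all of $\mathbb Z^2$. The resulting array also has a period along $(1,1)$, so each of its rows and columns is periodic.

Define two directed graphs on the three states, with loops allowed:

- $a\to b$ is in $\mathcal H$ if the bond $(a,b)$ points left;
- $a\to b$ is in $\mathcal G$ if the bond $(b,a)$ points right.

Neighbouring sites move alternately. Therefore rows ($u$ increasing) are walks in $\mathcal H$, and columns ($v$ increasing) are walks in $\mathcal G$. By construction,

$$a\to b\text{ is in }\mathcal H\quad\Longleftrightarrow\quad b\to a\text{ is not in }\mathcal G. \tag{6}$$

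We claim that the array has period $(6,0)$ or $(0,6)$.

*Both graphs are strongly connected.* A strongly connected graph on three vertices contains either a directed triangle or two 2-cycles. Two 2-cycles in $\mathcal H$ would, by (6), isolate their common vertex in $\mathcal G$. So we can label the states by $\mathbb Z_3$ in such a way that $\mathcal H$ contains every edge $a\to a+1$. By (6), $\mathcal G$ has no edge $a\to a-1$, so it must contain the same triangle. Then $\mathcal H$ has no edge $a\to a-1$ either.

All horizontal and vertical increments are thus 0 or 1. In a unit square, call the bottom, left, top and right increments $\alpha,\beta,\alpha',\beta'$. We have $\alpha+\beta'=\beta+\alpha'$ modulo 3, and hence as integers. By (6), no state has a loop in both graphs, so neither $(\alpha,\beta)$ nor $(\alpha',\beta')$ equals $(0,0)$. In each of the three remaining cases, $(\alpha',\beta')=(\alpha,\beta)$.

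The horizontal increment therefore depends only on $u$, and the vertical increment only on $v$. They never vanish at the same point, so one of them is identically 1. The array has period $(3,0)$ or $(0,3)$.

*One graph is not strongly connected.* Exchanging $u$ and $v$ if necessary, assume that it is $\mathcal G$. Each column is periodic, so it stays in one strongly connected component. If all components are single states, the columns are constant.

Otherwise the components are $\{o\}$ and $\{a,b\}$. By (6), $\mathcal H$ has no edge between $a$ and $b$, so adjacent columns over $\{a,b\}$ coincide. If $o$ does not occur, the rows are constant. If it does occur, every column over $\{a,b\}$ equals one that directly follows a column of $o$'s. By (5), such a column is an orbit of the map $f(o,o,\cdot)$. It is periodic and takes at most two values, so its period divides 2. This proves the claim.

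*Conclusion.* The periods $(0,6)$ and $(W,-V)$ generate $(6W,6W)$. The periods $(6,0)$ and $(W,-V)$ generate $(6V,6V)$. The eventual period of the snapshots thus divides $6W$ or $6V$, and is at most $6N$.

Suppose that the rule simulates $F$ with block length $m$, and let $w$ have spatial period $n$. By Eq. (1), there is a $T$ with $1\le T\le6mn$ such that $F^{t+T}w$ is a translate of $F^tw$ for all large $t$.

Let $F$ be the reversible automaton in which left- and right-moving particles travel at unit speed and reflect from static mirrors placed on bonds. On a ring of $n=2\ell+1$ cells, use two mirrors to form boxes of lengths $\ell$ and $\ell+1$, with one particle in each. No nontrivial translation of the ring preserves the mirrors, and the particles have periods $2\ell$ and $2\ell+2$. Hence $T\ge2\ell(\ell+1)$, which exceeds $6mn$ for large $\ell$. The rule does not simulate $F$. ∎
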